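# Scale-Free Private Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private least-squares regression when the learner is given no bound on the features, the labels or the competitor. We design a polynomial-time algorithm whose predictions do not depend on the units in which the features are measured. For every distribution with labels bounded by an unknown $Y$, its excess risk against any linear predictor $\theta$ is $\widetilde O\big(Y(B+Y)/\sqrt{\varepsilon n}\big)$, where $B=\sum_i|\theta_i|\sqrt{\mathbf E x_i^2}$. The dimension enters only through a logarithm. In high dimension the rate is optimal up to logarithmic factors, even among algorithms that are told the scales. In contrast, no private learner with such a guarantee can be invariant under all linear maps of the features, already in two dimensions. In any fixed dimension $d\ge2$, the sample complexity must grow with $B$, and the optimal growth is $\widetilde\Theta(\log^*B)$.

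## 1. Introduction

In private linear regression, a learner receives independent examples $(x,y)\in\mathbb R^d\times\mathbb R$ from an unknown distribution and publishes a predictor. The predictor must be differentially private [1]. Its quality is measured by the excess risk, which is its expected square loss minus that of a linear competitor.

Private learners limit the influence of each example, and to do so they usually ask for a bound on the data [2, 3, 4, 5]. The bound appears as a clipping threshold, a radius or a Lipschitz constant. This requirement causes two difficulties.

First, a bound that is too small biases the predictor, and one that is too large drowns it in noise. The right value cannot be read off the data without spending privacy. Second, different features come in different units, so there are $d$ bounds to choose, and $d$ may far exceed the sample size.

Without privacy neither difficulty arises. For labels in $[-1,1]$, the estimator of Forster and Warmuth [6] has excess risk $O(d/n)$ for every distribution of the features; see also [7]. To our knowledge, the following question has remained open.

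> *Can a private learner compete with linear predictors on every distribution without being given bounds on the data? If so, on what must its sample complexity depend?*

We answer it by carrying over an idea of Orabona and Pál [8] from online learning. It is to remove the need for bounds by making the algorithm **scale-free**, that is, invariant under positive rescaling of its input. We also pay for the sum of squares that actually occurs, in place of the number of rounds times a worst-case bound. They account for regret in this way, and we account for privacy.

| Algorithm | Features | Excess risk | Scale-free |
|---|---|---|---|
| Private Frank–Wolfe [4, 5] | Known bound | $n^{-1/2}+(\varepsilon n)^{-2/3}$ | No |
| Heavy-tailed Lasso [9] | Known fourth-moment bound | $(\varepsilon n)^{-2/5}$ | No |
| Scale-Free Greedy **[this paper]** | **Unknown second moments** | $(\varepsilon n)^{-1/2}$ | **Yes** |
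| Lower bound **[this paper]** | Known second moments | $(\varepsilon n)^{-1/2}$ | |

*Table 1: Private regression in high dimension against competitors of unit $\ell_1$-norm. Logarithmic factors are omitted.*

### 1.1. Previous results

The closest algorithms are the private Frank–Wolfe methods [4, 5]. They depend logarithmically on $d$ but need a bound on every feature. Hu et al. [9] replace this bound by a known moment bound and obtain slower rates. They allow unbounded labels and output a linear predictor. Our labels are bounded, by an unknown constant, and our predictor is not linear, as is usual in distribution-free regression [7].

Another line of work adapts to an unknown covariance matrix. It assumes Gaussian, sub-Gaussian or hypercontractive features [10, 11], or bounded leverage scores and residuals [12], and it needs more than $d$ examples. Under such assumptions the sample complexity need not depend on the condition number [11, 12]. Amin et al. [13] give a practical method that takes no bounds as input, but it has no distribution-free guarantee.

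In non-private online learning, invariance under rescaling of the features is possible [14, 15], while invariance under all linear maps can force linear regret [14, 16]. That obstruction disappears for independent examples [6]. We show that privacy brings it back.

### 1.2. Overview of the Results

In Section 3 we present Scale-Free Greedy. Its only parameters are $\varepsilon$ and $\delta$, and it attains the bound stated in the abstract. In Section 5 we prove a matching lower bound in high dimension. In that regime, for constant $\varepsilon$, privacy and unknown scales together cost only logarithmic factors.

In Section 4 we show that the Forster–Warmuth guarantee has **no private analogue for $d\ge2$**, although it has one for $d=1$. At least $\Omega(\log^*B)$ examples are needed, and in fixed dimension this is nearly sufficient.

The algorithm builds on relaxed greedy approximation [17] and on the choosing mechanism [18]. The new ingredients are a potential function in which each example pays for its own influence, and a composition lemma that charges only the squared contributions to the outcomes actually selected (Lemma 1). The lemma is a second-order, signed counterpart of the set-cover analysis of Gupta et al. [19]. It is also related to individual privacy accounting [20, 21].

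## 2. Notation and Preliminaries

For a predictor $f:\mathbb R^d\to\mathbb R$, let $\operatorname{Risk}(f)=\mathbf E(f(x)-y)^2$. We identify $\theta\in\mathbb R^d$ with the predictor $x\mapsto\langle\theta,x\rangle$ and measure its size by
$$
B(\theta)=\sum_{i:\,\theta_i\ne0}|\theta_i|\sqrt{\mathbf E x_i^2}\;.
$$
This is the $\ell_1$-norm of $\theta$ after every feature is normalized, so it does not depend on the units of the features. We write $\operatorname{clip}$ for the projection onto $[-1,1]$ and $\log^*$ for the iterated logarithm. The letter $C$ denotes absolute constants whose value may change from line to line.

A learner is *scale-free* if the following holds for all $c_0,\dots,c_d>0$. Let $f$ be its output on a sample. Let $f'$ be its output after the labels are multiplied by $c_0$ and each feature $i$ by $c_i$. Then $x\mapsto f'(c_1x_1,\dots,c_dx_d)$ has the same distribution as $c_0f$.

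### 2.1. Differential Privacy

An algorithm $A$ is *$(\varepsilon,\delta)$-private* if
$$
\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta
$$
for every event $E$ and all samples $S,S'$ that differ in one example. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We use two standard tools, whose details are in Appendix A.

**Proposition 1 (Private Histogram).** *For any countable partition of the examples, there is an $(\varepsilon,\delta)$-private algorithm on $n\ge2$ examples that reports a count for every cell. Empty cells are reported as zero. With probability one, every report is within $\nu=C\ln(n/\delta)/\varepsilon$ of the true count, where $\nu\ge1$.*

**Proposition 2 (Private Validation).** *Suppose the labels and $N\ge2$ given predictors take values in $[-1,1]$. There is an $(\varepsilon,0)$-private algorithm on $n$ examples that selects one of the predictors. Its expected risk exceeds the smallest of their risks by at most $C\sqrt{\ln(N)/n}+C\ln(N)/(\varepsilon n)$.*

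### 2.2. Composition by Sums of Squares

The usual composition theorem charges each round for the largest contribution that an example makes to any candidate. With many heavy-tailed features, that contribution can be large in every round. The next lemma sums only over the selected candidates.

**Lemma 1 (Sum-of-Squares Composition).** *Let $P,Q$ be distributions of a sequence $h_1,\dots,h_m$ from a finite set. Suppose that their conditional laws given $h_1,\dots,h_{k-1}$ satisfy $q_k(h)\propto p_k(h)e^{\xi_k(h)}$, where $\xi_k$ may depend on $h_1,\dots,h_{k-1}$. Suppose that along every sequence*
$$
\max_{k,h}|\xi_k(h)|\le\frac{\varepsilon}{8\ln(1/\delta)}
\qquad\text{and}\qquad
\sum_{k=1}^m\xi_k(h_k)^2\le\frac{\varepsilon^2}{20\ln(1/\delta)}\;.
$$
*Then $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$.*

*Proof.* Let $\lambda=2\ln(1/\delta)/\varepsilon\ge1$, so that $\lambda|\xi_k|\le1/4$. Fix a round and its history, drop the index $k$, and take expectations under $p$. Let $Z=\mathbf Ee^\xi$ and $\zeta=\xi+\xi^2$. Since $e^\xi\le1+\zeta$, we have $\ln Z\le\mathbf E\zeta$.

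Next, $|\lambda\zeta|\le2\lambda|\xi|\le1/2$. The inequality $e^{a-a^2}\le1+a$, valid for $a\ge-1/2$, gives
$$
e^{-\lambda\xi-5\lambda^2\xi^2}\le e^{-\lambda\zeta-\lambda^2\zeta^2}\le1-\lambda\zeta\;.
$$
Since $p/q=Ze^{-\xi}$, it follows that
$$
\mathbf E\left[(p/q)^\lambda e^{-5\lambda^2\xi^2}\right]\le e^{\lambda\mathbf E\zeta}(1-\lambda\mathbf E\zeta)\le1\;.
$$
We apply this to the rounds in turn. By assumption, $5\lambda\sum_k\xi_k(h_k)^2\le\varepsilon/2$, so $\mathbf E_P(P/Q)^\lambda\le e^{\lambda\varepsilon/2}$. By Markov's inequality, the event $P/Q>e^\varepsilon$ has $P$-probability at most $e^{-\lambda\varepsilon/2}=\delta$. ∎

## 3. Scale-Free Greedy

Private Frank–Wolfe repeatedly shrinks the current predictor and adds a fixed multiple of one feature. The multiple is computed from the assumed bound on the data. We offer multiples of every magnitude and let the private selection choose among them.

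Let $\omega_0,\dots,\omega_d$ be independent and uniform on $[0,1)$, and let $\tau(v)=v\,\mathbf 1\{1/n\le|v|\le1\}$. An *atom* is a function
$$
h(x)=\tau\big(\pm2^{j+\omega_i}x_i\big),\qquad i\in\{1,\dots,d\},\quad j\in\mathbb Z\;.
$$
It is *active* at $x$ if $h(x)\ne0$. There are infinitely many atoms, but at most $M=2d(1+\log_2n)$ are active at any point. We assume $n\ge16$, so that $M\le dn$.

The state of the algorithm is a pair of functions: a predictor $f:\mathbb R^d\to[-1,1]$ and a weight $w:\mathbb R^d\to[0,1]$. Given a step size $\gamma\le1/4$, and an atom $h$ or the zero function $h=0$, the next state is
$$
f^h=\operatorname{clip}\big((1-\gamma)f+h\big),\qquad
w^h=\bar w\,(1-h^2),\qquad\text{where }\ \bar w=w+3\gamma(1-w)\;.
$$
A point loses weight in proportion to the square of each step taken at it, and it regains weight slowly. The *potential* of an example is
$$
\Phi(f,w;x,y)=8-w(x)\big(8-(f(x)-y)^2\big)\;.
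$$
For $|y|\le1$, the potential is at least $(f(x)-y)^2$. The *contribution* of the example to $h$ is
$$
c(h;x,y)=\Phi(f^0,w^0;x,y)-\Phi(f^h,w^h;x,y)\;,
$$
which vanishes unless $h$ is active at $x$.

---

**Algorithm 1: Scale-Free Greedy**

**Input:** $\varepsilon$, $\delta$, and $3n$ examples, split into parts $S_0,S_1,S_2$ of size $n$.

1. Set $L=\ln(nd/\delta)$ and $\eta=\varepsilon/(500L^{3/2})$. Draw $\omega_0,\dots,\omega_d$.
2. Apply Proposition 1 to $S_0$, with the cells $|y|\in(2^{j+\omega_0-1},2^{j+\omega_0}]$ for $j\in\mathbb Z$, ignoring the cell $y=0$. Let $b$ be the upper endpoint of the highest cell with a non-zero report. If there is none, set $b=0$ and output the zero predictor.
3. Replace each label in $S_1$ and $S_2$ by $\operatorname{clip}(y/b)$. Let $H$ be the set of atoms active at some example of $S_1$.
4. For each $\gamma\in\{2^{-2},2^{-3},\dots,2^{-\lfloor\log_2n\rfloor}\}$, start from $f_0=0$ and $w_0=1$. For $k=1,\dots,K_\gamma$, where $K_\gamma=2\lceil2\ln(n)/\gamma\rceil$:
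   - Compute the scores $q_k(h)=\sum_{(x,y)\in S_1}c_k(h;x,y)$, where $c_k$ is the contribution in the state $(f_{k-1},w_{k-1})$.
   - Draw $h_k$ from $H\cup\{0\}$, giving weight $e^{\eta q_k(h)}$ to each $h\in H$ and weight $e^{7L}$ to $0$.
   - Set $(f_k,w_k)=(f_{k-1}^{h_k},w_{k-1}^{h_k})$.
5. Apply Proposition 2 to $S_2$ and all predictors $f_k$ from all runs. Output $b$ times the selected predictor.

---

**Theorem 1 (Guarantee of Scale-Free Greedy).** *Algorithm 1 is scale-free, is $(\varepsilon,\delta)$-private, and uses $O(dn^2\log^2n)$ operations on real numbers. For every distribution with $|y|\le Y$ almost surely, and every $\theta\in\mathbb R^d$ with $B(\theta)<\infty$, its output $\hat f$ satisfies*
$$
\mathbf E\operatorname{Risk}(\hat f)\le\operatorname{Risk}(\theta)+C\,Y\big(B(\theta)+Y\big)\frac{\ln^{5/4}(nd/\delta)}{\sqrt{\varepsilon n}}\;.
$$

The theorem also gives a guarantee against all linear predictors at once.

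**Corollary 1 (Unrestricted Competitors).** *Suppose that the matrix with entries $\mathbf E[x_ix_j]/\sqrt{\mathbf Ex_i^2\,\mathbf Ex_j^2}$ is well defined and has condition number $\kappa$. Then*
$$
\mathbf E\operatorname{Risk}(\hat f)\le\min_{\theta\in\mathbb R^d}\operatorname{Risk}(\theta)+C\,Y^2\ln^{5/4}(nd/\delta)\sqrt{\frac{d\kappa}{\varepsilon n}}\;.
$$

*Proof.* The minimizer $\theta$ satisfies $\mathbf E\langle\theta,x\rangle^2\le Y^2$. The matrix has unit diagonal, so its smallest eigenvalue is at least $1/\kappa$. Hence $\sum_i\theta_i^2\,\mathbf Ex_i^2\le\kappa Y^2$, and $B(\theta)\le Y\sqrt{d\kappa}$. ∎

For $d=1$ we have $\kappa=1$, and the bound does not depend on the distribution of the feature.

### 3.1. Proof of Privacy

Step 4 makes at most $1.5\ln n$ runs. The total number of rounds is $m\le9n\ln n\le n^3$. The states are determined by the selected atoms alone.

**Lemma 2 (Influence of One Example).** *Let $x\in\mathbb R^d$ and $|y|\le1$. For any sequence of selections, $|c_k(h;x,y)|\le12$ for all $k$ and $h$. Moreover, in each run,*
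$$
\sum_{k=1}^{K_\gamma}c_k(h_k;x,y)^2\le144\cdot13\ln n\;.
$$

*Proof.* We evaluate all functions at $x$. On $[-1,1]$, the function $G(a)=8-(a-y)^2$ is $4$-Lipschitz and takes values in $[4,8]$. Therefore
$$
|c(h)|=\bar w\,\big|(1-h^2)G(f^h)-G(f^0)\big|\le\bar w\,(4|h|+8h^2)\le12\,\bar w\,|h|\;.
$$
Since $\bar w\le1$ and $\bar wh^2=\bar w-w^h\le w-w^h+3\gamma$, we get
$$
c_k(h_k)^2\le144\,(w_{k-1}-w_k+3\gamma)\;.
$$
The sum telescopes to at most $144(1+3\gamma K_\gamma)$, and $1+3\gamma K_\gamma\le12\ln n+2.5\le13\ln n$. ∎

**Lemma 3 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-private.*

*Proof.* The three parts of the sample are disjoint, and each is accessed by one mechanism. So it suffices to fix $b$ and the offsets $\omega_i$, and to show that the sequence of selections is private in $S_1$.

Let $S_1,S_1'$ differ in one example, which is $z$ in the first and $z'$ in the second. Let $H^*$ be the set of atoms active at one of the shared examples. Let $P,Q$ be the laws of the selections on $S_1,S_1'$ when the candidates are restricted to $H^*\cup\{0\}$. They have the form required by Lemma 1, with
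$$
\xi_k(h)=\eta\big(c_k(h;z')-c_k(h;z)\big)\;.
$$
By Lemma 2, $|\xi_k|\le24\eta\le\varepsilon/(8L)$. Summing over all runs,
$$
\sum\xi_k(h_k)^2\le4\eta^2\cdot144\cdot13\cdot1.5\,L^2\le\frac{\varepsilon^2}{20L}\;.
$$
Since $L\ge\ln(2/\delta)$, Lemma 1 gives $P(E)\le e^\varepsilon Q(E)+\delta/2$.

It remains to remove the restriction. On $S_1$, each of the at most $M$ atoms in $H\setminus H^*$ is active only at $z$, so its weight is at most $e^{12\eta}\le2$. In any round, one of them is selected with probability at most $2Me^{-7L}$. Conditioned on the contrary, the selection has the restricted law. The true law is therefore within total variation distance $2mMe^{-7L}\le\delta/8$ of $P$. The same holds for $S_1'$ and $Q$. The claim follows from $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

### 3.2. Proof of the Risk Bound

We first analyze Steps 4 and 5, with the offsets fixed and with labels in $[-1,1]$. Fix $\theta$ with $B(\theta)<\infty$, and let $g=\operatorname{clip}\langle\theta,\cdot\rangle$. We write $\widehat{\mathbf E}$ for the average over $S_1$ and $\widehat{\operatorname{Risk}}$ for the empirical risk. Define
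$$
s_i=\sqrt{\widehat{\mathbf E}x_i^2}\,,\qquad\widehat B=\sum_i|\theta_i|s_i\;.
$$
By Minkowski's inequality, $\mathbf E\widehat B^2\le B(\theta)^2$.

**Lemma 4 (One Step).** *For every state $(f,w)$ there is $h\in H\cup\{0\}$ such that*
$$
\widehat{\mathbf E}\,\Phi(f^h,w^h)\le(1-\gamma)\,\widehat{\mathbf E}\,\Phi(f,w)+\gamma\,\widehat{\operatorname{Risk}}(\theta)-\frac\gamma2\,\widehat{\mathbf E}(f-g)^2+26\gamma^2\widehat B^2+\frac4n\;.
$$

*Proof.* Atoms outside $H$ vanish on $S_1$, so we may choose among all atoms. We choose at random, as in Maurey's argument.

For each $i$ with $\theta_is_i\ne0$, let $a_i$ be the number of the form $\pm2^{j+\omega_i}$ that has the sign of $\theta_i$ and satisfies $\gamma\widehat B/s_i\le|a_i|<2\gamma\widehat B/s_i$. Let $v(x)=a_ix_i$ with probability $\gamma\theta_i/a_i$. These probabilities sum to at most one, and with the remaining probability we let $v=0$. Put $h=\tau(v)$. On $S_1$,
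$$
\mathbf E_v\,v(x)=\gamma\langle\theta,x\rangle,\qquad
\widehat{\mathbf E}\,\mathbf E_v\,v(x)^2=\sum_i\gamma|\theta_i||a_i|s_i^2\le2\gamma^2\widehat B^2\;.\tag{1}
$$

Fix an example $(x,y)\in S_1$ and evaluate all functions at $x$. Let $G(a)=8-(a-y)^2$, $\bar f=(1-\gamma)f$ and $p=\langle\theta,x\rangle$. Clipping does not decrease $G$, and $G\le8$. Hence
$$
w^hG(f^h)\ge\bar w\,G(\bar f+h)-8h^2\ge\bar w\big(G(\bar f)-2h(\bar f-y)\big)-9h^2\;.
$$
We have $|h|\le|v|$, $|h-v|\le v^2+1/n$ and $|\bar f-y|\le2$. Therefore
$$
w^hG(f^h)\ge\bar w\big(G(\bar f)-2v(\bar f-y)\big)-13v^2-\frac4n\;.\tag{2}
$$
Let $r=(f-g)^2$, so that $r\le4$ and $r\le(f-p)^2$. By (1), the expression in parentheses in (2) has expectation
$$
\begin{aligned}
G(\bar f)-2\gamma p(\bar f-y)&\ge G(\bar f+\gamma p)\\
&=(1-\gamma)G(f)+\gamma G(p)+\gamma(1-\gamma)(f-p)^2\\
&\ge Z-\gamma(p-y)^2\;,
\end{aligned}
$$
where $Z=(1-\gamma)G(f)+\gamma(8+r/2)$.

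The regained weight now makes up for the missing weight. Since $Z\ge4$ and $8+r/2\le12$,
$$
\bar wZ\ge wZ+12\gamma(1-w)\ge(1-\gamma)\,wG(f)+\gamma(8+r/2)\;.
$$
We substitute into (2), use $\bar w\le1$, and subtract both sides from $8$. This gives
$$
\mathbf E_v\Phi(f^h,w^h)\le(1-\gamma)\Phi(f,w)+\gamma(p-y)^2-\frac{\gamma r}2+13\,\mathbf E_vv^2+\frac4n\;.
$$
Averaging over $S_1$ and using (1) proves the bound in expectation over $v$, and hence for some $h$. ∎

The negative term in Lemma 4 is needed to pass from the sample to the distribution. The next inequality preserves part of it.

**Lemma 5 (Recurrence).** *Let $K=K_\gamma$. Suppose that $D_0\le1$, that $r_0,\dots,r_K\in[0,4]$, and that*
$$
D_k\le(1-\gamma)D_{k-1}-\frac\gamma2r_{k-1}\qquad\text{for }k=1,\dots,K\;.
$$
*Then $D_k+r_k/4\le1/n$ for some $k\in\{0,\dots,K\}$.*

*Proof.* First, $D_{K/2}\le(1-\gamma)^{K/2}\le1/n$. Suppose the conclusion fails. Then $r_{k-1}/2>2/n-2D_{k-1}$ for all $k$, and so
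$$
D_k-\frac2n\le(1+\gamma)\Big(D_{k-1}-\frac2n\Big)\;.
$$
We apply this over the last $K/2$ rounds. Since $(1+\gamma)^{K/2}\ge4^{\ln n}\ge2n$, we get $D_K\le2/n-2$. Thus $D_K+r_K/4\le1/n$, a contradiction. ∎

We also use a standard offset inequality [22, 23], proved in Appendix B.

**Lemma 6 (Offset Inequality).** *Let $\mathcal F$ be a fixed finite class of $[-1,1]$-valued predictors that contains $g$, and let*
$$
\Psi=\max_{f\in\mathcal F}\Big[\operatorname{Risk}(f)-\operatorname{Risk}(g)-\widehat{\operatorname{Risk}}(f)+\widehat{\operatorname{Risk}}(g)-\tfrac14\widehat{\mathbf E}(f-g)^2\Big]\;.
$$
*Then $\Psi\ge0$ and $\mathbf E\Psi\le81\ln|\mathcal F|/n$.*

**Lemma 7 (Risk for Normalized Labels).** *Let $\varrho=L^{5/4}/\sqrt{\varepsilon n}$. For labels in $[-1,1]$, the predictor $f$ selected in Step 5 satisfies*
$$
\mathbf E\operatorname{Risk}(f)\le\operatorname{Risk}(\theta)+C\big(B(\theta)+1\big)\varrho\;.
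$$

*Proof.* Let $\pi(h)=\Pr[h(x)\ne0]$, so that $\sum_h\pi(h)\le M$. Call an atom *common* if $\pi(h)\ge1/(Mn^3)$. There are at most $M^2n^3\le e^{5L}$ common atoms. Let $\Delta=12L/\eta$. We exclude three events, each of probability at most $1/n$.

1. Some round selects a candidate whose score is more than $\Delta$ below the best score. The probability is at most $m(e^{7L}+nM)e^{-12L}$.
2. Some round selects an atom that is active at exactly one example of $S_1$. There are at most $nM$ such atoms, each of weight at most $2$. The probability is at most $2mnMe^{-7L}$.
3. Some atom that is not common is active at two examples of $S_1$. The probability is at most $n^2\sum_h\pi(h)^2\le n^2M/(Mn^3)$, where the sum is over the atoms that are not common.

Fix one run, with step size $\gamma$. Let $\mathcal F$ consist of $g$ and all predictors reachable in at most $K_\gamma$ steps using common atoms and $0$. This class does not depend on $S_1$, and $\ln|\mathcal F|\le CL^2/\gamma$. Outside the three events, it contains every $f_k$ of the run.

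Define
$$
\beta=26\gamma\widehat B^2+\frac{4+\Delta}{\gamma n},\qquad
D_k=\widehat{\mathbf E}\,\Phi(f_k,w_k)-\widehat{\operatorname{Risk}}(\theta)-\beta,\qquad
r_k=\widehat{\mathbf E}(f_k-g)^2\;.
$$
Outside the first event, every selection minimizes the average potential to within $\Delta/n$. By Lemma 4, the hypotheses of Lemma 5 then hold. Since the potential is at least the loss, some $k$ satisfies
$$
\widehat{\operatorname{Risk}}(f_k)+\frac{r_k}4\le\widehat{\operatorname{Risk}}(\theta)+\beta+\frac1n\;.
$$
By the definition of $\Psi$, outside the three events,
$$
\min_k\operatorname{Risk}(f_k)\le\widehat{\operatorname{Risk}}(\theta)-\widehat{\operatorname{Risk}}(g)+\operatorname{Risk}(g)+\beta+\frac1n+\Psi\;.
$$
The right side is always non-negative, and the left side is always at most $4$. Taking expectations and using Lemma 6,
$$
\mathbf E\min_k\operatorname{Risk}(f_k)\le\operatorname{Risk}(\theta)+26\gamma B(\theta)^2+\frac{C\varrho^2}{\gamma}\;.\tag{3}
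$$

If $(B(\theta)+1)\varrho>1/4$, the lemma is trivial. Otherwise $\varrho/(B(\theta)+1)$ lies in $[4/n,1/4]$, and one of the step sizes is within a factor of two of it. We use (3) for that run and apply Proposition 2 with $N\le2n^3$. ∎

It remains to account for the unknown scale of the labels. Many cells may lie above $b$, but each holds few examples and their costs form a geometric series. The proof is in Appendix B.

**Lemma 8 (Label Scale).** *Let $\Lambda=\mathbf E\big[y^2\,\mathbf 1\{|y|>b\}\mid b\big]$, where $y$ is a fresh label. Then $b\le2Y$ and $\mathbf E\Lambda\le16\,\nu Y^2/n$.*

*Proof of Theorem 1.* Privacy is Lemma 3. Rescaling a feature or the labels is equivalent to shifting the corresponding $\omega_i$ modulo one, which preserves its law. So the algorithm is scale-free. Each of the $O(n\log n)$ rounds examines $O(nM)$ pairs of an example and an atom active at it, which gives the running time.

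Since $|\hat f|\le b\le2Y$, the risk bound is trivial when $\varrho>1$. Assume $\varrho\le1$. Let $\tilde y$ be the projection of $y$ onto $[-b,b]$, and let $\operatorname{Risk}_b$ be the risk with labels $\tilde y$. Lemma 7, applied to $\theta/b$, gives
$$
\mathbf E\big[\operatorname{Risk}_b(\hat f)\mid b\big]\le\operatorname{Risk}_b(\theta)+Cb\big(B(\theta)+b\big)\varrho\;.
$$
This also holds when $b=0$, since the left side is then zero.

When $|y|>b$, we have $(\hat f(x)-y)^2\le4y^2$. We also have $(p-\tilde y)^2-(p-y)^2\le2|p||y|$ for every real $p$. Using $\mathbf E\langle\theta,x\rangle^2\le B(\theta)^2$ and the Cauchy–Schwarz inequality,
$$
\operatorname{Risk}(\hat f)\le\operatorname{Risk}_b(\hat f)+4\Lambda,\qquad
\operatorname{Risk}_b(\theta)\le\operatorname{Risk}(\theta)+2B(\theta)\sqrt\Lambda\;.
$$
Lemma 8 gives $\mathbf E\Lambda\le CY^2\varrho^2$. The theorem follows from the last three inequalities and Jensen's inequality. ∎

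## 4. Beyond Rescaling

The Forster–Warmuth bound contains neither $B$ nor $\kappa$. We now ask whether a private learner can also avoid them. Call a learner *$(B,\alpha)$-accurate* if
$$
\mathbf E\operatorname{Risk}(\hat f)\le\operatorname{Risk}(\theta)+\alpha
$$
for every distribution with labels in $[-1,1]$ and every $\theta$ with $B(\theta)\le B$.

**Theorem 2 (Dependence on $B$ Is Necessary).** *Let $d\ge2$. If a learner on $n$ examples is $(1,10^{-5}n^{-2})$-private and $(B,1/20)$-accurate, then $n=\Omega(\log^*B)$.*

**Corollary 2 (No Linear Invariance).** *Let $d=2$. For no $n$ is there a $(1,10^{-5}n^{-2})$-private, $(2,1/20)$-accurate learner whose predictions are invariant, in distribution, under all invertible linear maps of the features.*

Thus some distributional assumption is needed for the condition-free guarantees of [11, 12]. The growth in Theorem 2 is very slow, but it is nearly the right answer.

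**Theorem 3 (Nearly Matching Upper Bound).** *For all $d$, $B\ge2$ and $\alpha\in(0,1)$, there is an $(\varepsilon,\delta)$-private, $(B,\alpha)$-accurate learner that uses*
$$
\operatorname{poly}\big(d,\,1/\alpha,\,1/\varepsilon,\,\ln(1/\delta),\,\ln\log^*B\big)\cdot\log^*B
$$
*examples. It is given $B$, but no information about the scales of the features.*

Theorem 3 is proved in Appendix C by a reduction to private learning of halfspaces. We make no claim about its running time.

### 4.1. Proof of the Lower Bound in Two Dimensions

We use two results of Bun, Nissim, Stemmer and Vadhan [24].

**Proposition 3 (Interior Point and Subsampling).**

1. *Suppose that a $(1/5,1/(50m^2))$-private algorithm, given any $z_1,\dots,z_m\in\{1,\dots,N\}$, outputs a point of $[\min_iz_i,\max_iz_i]$ with probability at least $3/4$. Then $m=\Omega(\log^*N)$.*
2. *Let $\varepsilon\le1$ and $m\ge2n$. Running an $(\varepsilon,\delta)$-private algorithm on $n$ rows drawn with replacement from $m$ rows is $\big(6\varepsilon n/m,\ e^{6\varepsilon n/m}\,4n\delta/m\big)$-private.*

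We encode a random string in a competitor so that each example reveals a prefix of the string. Reducing from the interior point problem along a random branch of a tree is an idea of Fioravanti et al. [25].

*Proof of Theorem 2.* By padding with zeros, we may take $d=2$. For an integer $N$, let $\ell=\lceil18\ln(20N)\rceil$ and $T=N\ell$. Take the largest $N$ with $2\cdot11^T\le B$; we may assume that $B$ is large enough for it to exist. Then $\log^*N\ge\log^*B-O(1)$.

For $\sigma\in\{-1,1\}^T$, define
$$
a_t=\sum_{s\le t}\sigma_s11^{-s},\qquad
x^{(t)}=11^{t-T}(1,a_{t-1}),\qquad
\theta=11^T(a_T,-1)\;.
$$
The features lie in $[-1,1]$, so $B(\theta)\le B$. Moreover,
$$
\big|\langle\theta,x^{(t)}\rangle-\sigma_t\big|=\Big|\sum_{s>t}\sigma_s11^{t-s}\Big|\le\frac1{10}\;.\tag{4}
$$

Split $\{1,\dots,T\}$ into $N$ consecutive blocks of length $\ell$. Let $m=30n$. Given $z_1,\dots,z_m\in\{1,\dots,N\}$, we draw $\sigma$ uniformly and generate $n$ independent examples. To generate one, we draw a row $z_i$ uniformly, draw $t$ uniformly from block $z_i$, and take $(x^{(t)},\sigma_t)$.

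Let $\hat f$ be the output of the learner on these examples. A block *passes* if $\sigma_t\hat f(x^{(t)})>0$ for at least two thirds of its positions. We output the highest passing block, or $1$ if none passes.

Once $\sigma$ and the positions within the blocks are fixed, each example depends only on its own sampled row. By part 2 of Proposition 3, the procedure is $(1/5,1/(50m^2))$-private.

By (4) and accuracy, $\mathbf E\operatorname{Risk}(\hat f)\le0.06$. If none of the blocks $z_i$ passes, then $\operatorname{Risk}(\hat f)>1/3$. This has probability at most $0.18$.

Now consider a position $t$ beyond block $\max_iz_i$. The sign $\sigma_t$ is independent of $(\hat f,\sigma_1,\dots,\sigma_{t-1})$, and these determine $\hat f(x^{(t)})$. By the Azuma–Hoeffding inequality, some block beyond $\max_iz_i$ passes with probability at most $Ne^{-\ell/18}\le0.05$.

The output is therefore an interior point with probability at least $0.77$. Part 1 of Proposition 3 completes the proof. ∎

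*Proof of Corollary 2.* Each distribution in the proof above is supported on at least two non-parallel points. A linear change of coordinates therefore makes $\mathbf E\,xx^\top$ the identity. By (4), in the new coordinates $\|\theta\|_2\le1.1$, and so $B(\theta)\le2$. An invariant $(2,1/20)$-accurate learner would have expected risk at most $0.06$ on all these distributions, for every $N$. This contradicts $n=\Omega(\log^*N)$. ∎

## 5. Lower Bound

We now show that the rate in Theorem 1 cannot be improved in high dimension. The proof, a group-privacy argument, is in Appendix D.

**Theorem 4 (Lower Bound).** *Let $B\ge1$, $\varepsilon n\ge1$ and $\delta\le\varepsilon/10$. For every $(\varepsilon,\delta)$-private learner on $n$ examples, there are a distribution with labels in $[-1,1]$ and a competitor $\theta$ such that $B(\theta)\le B$, $\operatorname{Risk}(\theta)=0$, and*
$$
\mathbf E\operatorname{Risk}(\hat f)\ge\frac1{180}\min\left\{1,\ \frac B{\sqrt{\varepsilon n}},\ \frac d{\varepsilon n}\right\}\;.
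$$
*This holds even if the learner knows the distribution of the features. With $\varepsilon=1$, the bound also holds for non-private learners.*

For $Y=1$, $1\le B\le\sqrt{\varepsilon n}$ and $d\ge B\sqrt{\varepsilon n}$, Theorems 1 and 4 match up to a factor $O(\ln^{5/4}(nd/\delta))$. The faster privacy term $(\varepsilon n)^{-2/3}$ of [4, 5] is therefore unattainable under second moments alone.

## 6. Conclusions

Private regression does not need bounds on the data. A scale-free algorithm competes with every linear predictor in polynomial time, and in high dimension it nearly matches the best learner that is told the scales. Adapting to arbitrary correlations between the features is different. It is free without privacy, but with privacy it costs $\widetilde\Theta(\log^*B)$ examples in fixed dimension.

Two questions remain. We have not determined the optimal rate of efficient scale-free learners when $d$ is much smaller than $B\sqrt{\varepsilon n}$. We also do not know whether the guarantee of Theorem 1 can be obtained with $\delta=0$.

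## Appendix A. Proofs for Preliminaries

*Proof of Proposition 1.* The stability-based histogram [26] adds Laplace noise to each non-empty cell and suppresses small reports. With parameters $(\varepsilon,\delta/2)$, all its errors are at most $C\ln(n/\delta)/\varepsilon$, except with probability $\delta/8$. In the exceptional case we output the exact counts instead. This moves each output law by at most $\delta/8$ in total variation. The second privacy parameter becomes at most $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

*Proof of Proposition 2.* Select $f$ with probability proportional to $\exp(-\varepsilon n\widehat{\operatorname{Risk}}(f)/8)$, where $\widehat{\operatorname{Risk}}$ is the empirical risk on the $n$ examples. The losses lie in $[0,4]$, so this exponential mechanism [27] is $(\varepsilon,0)$-private. Its expected empirical risk exceeds the minimum by at most $8\ln(N)/(\varepsilon n)$. By Hoeffding's maximal inequality, $\mathbf E\max_f|\widehat{\operatorname{Risk}}(f)-\operatorname{Risk}(f)|\le C\sqrt{\ln(N)/n}$. ∎

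## Appendix B. Proofs for Scale-Free Greedy

*Proof of Lemma 6.* Taking $f=g$ shows that $\Psi\ge0$. For a fixed $f$, let
$$
Z=(f-y)^2-(g-y)^2+\tfrac14(f-g)^2\;.
$$
Then $|Z|\le\frac92|f-g|\le9$. With $s=1/81$,
$$
\mathbf Ee^{-sZ}\le1-s\,\mathbf EZ+s^2\,\mathbf EZ^2\le1-s\,\mathbf EZ+\frac s4\,\mathbf E(f-g)^2\le e^{-s(\operatorname{Risk}(f)-\operatorname{Risk}(g))}\;.
$$
The expression maximized in $\Psi$ equals $\operatorname{Risk}(f)-\operatorname{Risk}(g)-\widehat{\mathbf E}Z$. By independence of the examples, and summing over $f$, we get $\mathbf Ee^{sn\Psi}\le|\mathcal F|$. Jensen's inequality finishes the proof. ∎

*Proof of Lemma 8.* Fix $\omega_0$. A cell with a non-zero report contains a label, so $b\le2Y$.

Let cell $j$ have upper endpoint $b_j$, probability $p_j$ and count $N_j$. If it lies above $b$, it was reported as zero, so $N_j\le\nu$. Hence
$$
\mathbf E\Lambda\le\sum_jb_j^2\,p_j\Pr[N_j\le\nu]\;.
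$$
If $np_j\ge2\nu$, the Chernoff bound gives $p_j\Pr[N_j\le\nu]\le p_je^{-np_j/8}\le3/n$. Otherwise $p_j<2\nu/n$. In both cases $p_j\Pr[N_j\le\nu]\le3\nu/n$. Only cells with $b_j\le2Y$ have $p_j>0$, and over these cells $\sum_jb_j^2\le16Y^2/3$. ∎

## Appendix C. Proof of the Upper Bound in Fixed Dimension

Nissim, Tsfadia and Yan [28] privately learn halfspaces over $\{-X,\dots,X\}^D$ in the realizable case, with sample complexity $\widetilde O(D^{5.5}\log^*X)$ as a function of $D$ and $X$. Combined with the private realizable-to-agnostic transformation of [29], their result gives the following.

**Proposition 4 (Private Halfspaces [28, 29]).** *There is an $(\varepsilon,\delta)$-private algorithm with the following property. For every distribution on $\{-X,\dots,X\}^D\times\{0,1\}$, it outputs a classifier whose expected error exceeds that of the best halfspace by at most $\alpha$. It uses $\operatorname{poly}(D,1/\alpha,1/\varepsilon,\ln(1/\delta),\ln\log^*X)\cdot\log^*X$ examples.*

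*Proof of Theorem 3.* We obtain excess risk $48\alpha$; rescaling $\alpha$ then gives the theorem. Let $\xi=\alpha/d$, $\rho=B\xi^{-3/2}$ and $X=\lceil\rho^3\rceil$. Every private call below uses its own part of the sample, so the learner is $(\varepsilon,\delta)$-private.

*Finding the scales.* For each $i$, apply Proposition 1 to the cells $|x_i|\in[\rho^j,\rho^{j+1})$, ignoring the cell $x_i=0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\operatorname{poly}(d,1/\alpha,1/\varepsilon,\ln(1/\delta))$ examples make all reported frequencies accurate to within $\xi$, except with probability $\alpha$. The exceptional event adds at most $4\alpha$ to the expected risk, and we now exclude it.

Choose the highest cell $j_i$ whose reported frequency exceeds $2\xi$, and put $b_i=\rho^{j_i+2}$. Let $x_i'$ be $\operatorname{clip}(x_i/b_i)$ rounded to a multiple of $1/X$. If there is no such cell, let $x_i'=0$.

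Fix $\theta$ with $B(\theta)\le B$. We construct $\theta'$ such that, for each $i$, $|\theta_i'x_i'-\theta_ix_i|\le\xi$ except with probability $7\xi$. This is trivial if $\theta_i=0$. Otherwise let $I=[\xi/|\theta_i|,\rho\xi/|\theta_i|]$. By Chebyshev's inequality, $|x_i|$ lies above $I$ with probability at most $\xi$. A chosen cell has probability greater than $\xi$, so it does not lie entirely above $I$. Two cases remain.

- The chosen cell meets $I$. Then $b_i\ge\max I$ and $|\theta_i|b_i\le\rho^3\xi$. We take $\theta_i'=\theta_ib_i$.
- The chosen cell lies below $I$, or no cell was chosen. At most two cells meet $I$, and each has probability at most $3\xi$. We take $\theta_i'=0$.

Hence $|\langle\theta',x'\rangle-\langle\theta,x\rangle|\le\alpha$ except with probability $7\alpha$. The risk of $\operatorname{clip}\langle\theta',x'\rangle$ is therefore at most $\operatorname{Risk}(\theta)+32\alpha$.

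*Reducing to classification.* Let $s_l=-1+(2l-1)/X$ for $l=1,\dots,X$. Turn an example $(x,y)$ into $((x',s),z)$ as follows. Draw $s$ uniformly from $s_1,\dots,s_X$, and draw $z\in\{0,1\}$ with $\Pr[z=1]=\frac12+\frac{y-s}4$. A classifier $\phi$ then has error
$$
\operatorname{err}(\phi)=\Pr[z=1]+\tfrac12\,\mathbf E\big[\phi(x',s)(s-y)\big]\;.
$$
Given $\phi$, let $k(x)=\sum_l\phi(x',s_l)$ and $f_\phi(x)=-1+2k(x)/X$. By telescoping, and since $s_l$ increases with $l$,
$$
(f_\phi(x)-y)^2-(1+y)^2=\frac4X\sum_{l\le k(x)}(s_l-y)\le\frac4X\sum_{l=1}^X\phi(x',s_l)(s_l-y)\;.
$$
Equality holds for the halfspace $\phi^*=\mathbf 1\{s\le\langle\theta',x'\rangle\}$. Consequently,
$$
\operatorname{Risk}(f_\phi)-\operatorname{Risk}(f_{\phi^*})\le8\big(\operatorname{err}(\phi)-\operatorname{err}(\phi^*)\big)\;.
$$
The predictor $f_{\phi^*}$ is within $1/X\le\alpha$ of $\operatorname{clip}\langle\theta',x'\rangle$, which costs $4\alpha$ in risk. We obtain $\phi$ from Proposition 4, applied to the integer points $X\cdot(x',s)$ with $D=d+1$, and output $f_\phi$. The total excess risk is at most $(4+32+4+8)\alpha$. Finally, $\log^*X\le\log^*B+\log^*(d/\alpha)+O(1)$. ∎

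## Appendix D. Lower Bound Proof

*Proof of Theorem 4.* Let $p=1/(10\varepsilon n)$ and $K=\lfloor\min\{1/p,\,B/\sqrt p,\,d\}\rfloor\ge1$. Draw $\sigma$ uniformly from $\{-1,1\}^K$. For each $i\le K$, let the example be $(e_i/\sqrt p,\sigma_i)$ with probability $p$. With the remaining probability, let it be $(0,0)$. The law of the features does not depend on $\sigma$. The competitor $\theta=\sqrt p\sum_i\sigma_ie_i$ has zero risk, and $B(\theta)=K\sqrt p\le B$.

Fix $i$, and let $N_i$ be the number of examples with feature vector $e_i/\sqrt p$. By Markov's inequality, $N_i\le1/\varepsilon$ with probability at least $9/10$. Condition on a feature sequence with this property and on all signs except $\sigma_i$.

Let $u_+$ and $u_-$ be the probabilities that $\hat f(e_i/\sqrt p)>0$ when $\sigma_i=1$ and $\sigma_i=-1$, respectively. The two samples differ in $N_i$ examples, so group privacy gives
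$$
u_+\le e^{N_i\varepsilon}(u_-+N_i\delta)\le e\,(u_-+1/10)\;.
$$
The conditional probability that $\sigma_i\hat f(e_i/\sqrt p)\le0$ is therefore at least
$$
\frac{1-u_++u_-}2\ge\frac12\Big(\frac1e-\frac1{10}\Big)\ge\frac18\;.
$$
Each such event adds at least $p$ to the risk. Summing over $i$,
$$
\mathbf E\operatorname{Risk}(\hat f)\ge\frac{Kp}9\ge\frac1{18}\min\{1,\,B\sqrt p,\,dp\}\;.
$$
Some $\sigma$ attains this average, which gives the stated bound.

If $\varepsilon=1$, then $N_i=0$ with probability at least $9/10$. On that event $u_+=u_-$ for any learner, so the bound holds without privacy. ∎
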